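\documentclass{article}
\usepackage[margin=30truemm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ext}{{\rm Ext}}
\newcommand{\Per}{{\rm Per}}

\title{On the Paley extractor with many sources and the Paley RIP with constant distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Up to the sign of one input, the Paley graph extractor adds two independent sources on $\F_p$ and outputs the Legendre symbol of the sum. Its error is known to tend to zero when the min-entropy rate exceeds $1/2$. Satake showed that this half barrier is broken if the Paley ETF has the restricted isometry property (RIP) beyond the square-root bottleneck with polynomially small distortion. The Paley RIP conjecture, however, provides only constant distortion.

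In this paper, we ask what happens when more sources are added. We prove unconditionally that the Legendre symbol of a sum of $k$ arbitrary independent sources of rate $1/4+\varepsilon$ is asymptotically unbiased once $k/\log^3p\to\infty$. The rate $1/4$ is the one that Burgess obtained for intervals. The same method lowers the exponent in the Paley graph conjecture for sets of small doubling from $1/3$ to $1/4$. We also prove that constant distortion suffices for extraction from many sources. In particular, the Paley RIP conjecture implies that $O(\log\log p)$ sources of min-entropy $O(\log\log p)$ give a bit with error less than $0.21$.
\end{abstract}

\section{Introduction}
Let $\chi$ be the quadratic character of the field $\F_p$ of odd prime order. We study the bias of $\chi(X_1+\dots+X_k)$ for independent random variables $X_1,\dots,X_k$, first without any hypothesis and then under a conjecture from compressed sensing. Throughout, $n=\lceil\log_2p\rceil$, and $\log$ is the natural logarithm.

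\subsection{RIP matrices}

\begin{definition}[RIP]
Let $K$ be a positive integer and $0\le\delta<1$. A complex matrix $\Phi$ has the {\it $(K,\delta)$-RIP} if
$\bigl|\|\Phi v\|^2-\|v\|^2\bigr|\le\delta\|v\|^2$
whenever $v$ has at most $K$ non-zero entries, where $\|\cdot\|$ is the Euclidean norm. We call $\delta$ the {\it distortion}.
\end{definition}

For matrices with $m$ rows, coherence estimates stop at $K=O(\sqrt m)$. Bourgain, Dilworth, Ford, Konyagin and Kutzarova~\cite{BDFKK} gave the first explicit matrices beyond this {\it square-root bottleneck}, and K\"ummerle and Mixon~\cite{KM} recently reached $K=m^{2/3-o(1)}$. Much more is expected of the {\it Paley equiangular tight frame} ({\it ETF}) $\Phi_p$, recalled in Definition~\ref{def-etf}.

\begin{conjecture}[\cite{BFMW}]
\label{conj-rip}
There are constants $c_1,c_2>0$ and $\delta<\sqrt2-1$ such that $\Phi_p$ has the $(\lfloor c_1p/\log^{c_2}p\rfloor,\delta)$-RIP for all large primes $p\equiv1\pmod4$.
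\end{conjecture}

\subsection{Randomness extractors}
A {\it source} is a random variable on $\F_p$. It is an {\it $M$-source} if it takes each value with probability at most $1/M$, that is, if its {\it min-entropy} is at least $\log_2M$. A $p^\alpha$-source is said to have {\it rate} $\alpha$.

\begin{definition}[Paley extractor with $k$ sources]
Let $\Ext_p^{(k)}(x_1,\dots,x_k)$ be $1$ if $\chi(x_1+\dots+x_k)\ge0$, and $0$ otherwise. Its {\it error} on independent sources $X_1,\dots,X_k$ is
$\bigl|\Pr[\Ext_p^{(k)}(X_1,\dots,X_k)=1]-\frac12\bigr|$.
\end{definition}

For $M$-sources with sum $S$, the error equals
\begin{equation}
\label{eq-error}
\frac12\bigl|\E\chi(S)+\Pr[S=0]\bigr|\le\frac12|\E\chi(S)|+\frac1{2M}.
\end{equation}
The case $k=2$ is, after negating one input, the {\it Paley graph extractor} of Chor and Goldreich~\cite{CG}. The Paley graph conjecture predicts that its error is a negative power of $p$ at every positive rate. This is known when one of the two rates exceeds $1/2$ (see~\cite{K}).

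For general sources below this {\it half barrier}, little is known. Hanson~\cite{H} obtained cancellation in $\sum\chi(a+b+c)$ over three sets of size at least $c\sqrt p$, for any fixed $c>0$; see also~\cite{SV}. The recent paper~\cite{Br} proves that $|\sum_{a\in A,b\in B}\chi(a+b)|<|A||B|$ when $|A|,|B|\ge Cp^{2/5}$. This shows that $\chi(a+b)$ is not constant, but it does not show that the bias is small.

More is known for structured sources. Burgess~\cite{B57} treated intervals of length $p^{1/4+\varepsilon}$. For sets of small doubling, Chang~\cite{C} obtained the exponent $4/9$. When $A+B$ is small as well, this was lowered to $12/31$ by Shkredov and Volostnov~\cite{SV}, and then to $1/3$ (Volostnov~\cite{V}, Schoen and Shkredov~\cite{SS}).

Satake~\cite{S}, extending work of Bandeira, Mixon and Moreira~\cite{BMM}, connected the extractor with the RIP. He showed that the $(p^{1/2+\varepsilon},p^{-\tau})$-RIP for $\Phi_p$ gives two-source extraction at every rate above $1/2-\tau$. The gain there comes entirely from $\tau$. The argument therefore gives nothing when the distortion is constant, as it is in Conjecture~\ref{conj-rip}. This suggests changing the number of sources.

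\begin{problem}
\label{prob}
Does $\Ext_p^{(k)}$ break the half barrier for arbitrary sources when $k$ is moderately large? What does the RIP of $\Phi_p$ with constant distortion imply for it?
\end{problem}

Other functions are known to extract from a constant number of sources at every positive rate~\cite{BIW}. The interest of Problem~\ref{prob} lies in the Legendre symbol itself, that is, in character sums over sumsets of arbitrary sets.

\subsection{Main results}
We answer both parts of Problem~\ref{prob}.

\begin{itemize}
\item {\it Unconditionally, $\Ext_p^{(k)}$ has error $o(1)$ at every rate above $1/4$ when $k/n^3\to\infty$ (Theorem~\ref{thm-main}). The proof also gives the exponent $1/4$ for two sets of small doubling (Theorem~\ref{thm-doubling}).}
\item {\it If $\Phi_p$ has the $(K,\delta)$-RIP, then $\Ext_p^{(k)}$ extracts from $(8p/K)$-sources when $k/n\to\infty$, with bias at most $\delta+o(1)$ (Theorem~\ref{thm-rip}). Under Conjecture~\ref{conj-rip}, $O(\log n)$ sources of min-entropy $O(\log n)$ are enough for error less than $0.21$ (Corollary~\ref{cor-conj}).}
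\end{itemize}

Section~\ref{sect-prelim} collects definitions and known results. Section~\ref{sect-main} states the unconditional results, and Section~\ref{sect-proof} proves them. Section~\ref{sect-rip} treats the RIP with constant distortion.

\section{Preliminaries}
\label{sect-prelim}
Let $\psi(x)=\exp(2\pi\sqrt{-1}\,x/p)$, and let $Q_p$ be the set of non-zero squares in $\F_p$. For a set $A$, we write $jA$ for its $j$-fold sumset and $\E_{a\in A}$ for the average over $A$. We put $[L]=\{1,\dots,L\}$.

\begin{definition}[Paley ETF]
\label{def-etf}
Let $p\equiv1\pmod4$. The rows of $\Phi_p$ are indexed by $\{0\}\cup Q_p$ and its columns by $\F_p\cup\{\infty\}$. Column $a\in\F_p$ has the entry $1/\sqrt p$ in row $0$ and the entry $\sqrt{2/p}\,\psi(ab)$ in row $b\in Q_p$. Column $\infty$ has the entry $1$ in row $0$ and zeros elsewhere.
\end{definition}

Every function $f:\F_p\to\mathbb C$ has a unique expansion
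\begin{equation}
\label{eq-fourier}
f(x)=\frac1{\sqrt p}\sum_{a\in\F_p}v_a\psi(ax),
\end{equation}
and $\|f\|=\|v\|$. We call $v$ the {\it coefficient vector} of $f$ and put $v_\infty=0$.

\begin{lemma}
\label{lem-identity}
Let $p\equiv1\pmod4$. If $v$ is the coefficient vector of $f$, then
$$\|\Phi_pv\|^2-\|v\|^2=\sum_{x\in\F_p}\chi(x)|f(x)|^2.$$
\end{lemma}

\begin{proof}
We have $\|\Phi_pv\|^2=|f(0)|^2+2\sum_{b\in Q_p}|f(b)|^2=\sum_x(1+\chi(x))|f(x)|^2$.
\end{proof}

For functions with $\|f\|,\|g\|\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq-squares}
\sum_x\bigl||f(x)|^2-|g(x)|^2\bigr|\le2\|f-g\|.
\end{equation}

The following notion is central to both main results.

\begin{definition}[Almost periods]
Let $d(X,Y)=\frac12\sum_x|\Pr[X=x]-\Pr[Y=x]|$. The set of {\it $\eta$-almost periods} of a source $X$ is
$$\Per_\eta(X)=\{t\in\F_p: d(X,X+t)\le\eta\}.$$
\end{definition}

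This set is symmetric and contains $0$. The triangle inequality gives
\begin{equation}
\label{eq-per}
\Per_\eta(X)+\Per_{\eta'}(X)\subset\Per_{\eta+\eta'}(X).
\end{equation}
If $Y$ is independent of $X$, then $\Per_\eta(X)\subset\Per_\eta(X+Y)$. If $t\in\Per_\eta(X)$, then $|\E\chi(X+t)-\E\chi(X)|\le2\eta$.

We need two substantial known results. The first is a consequence of Weil's bound, going back to Davenport and Erd\H{o}s~\cite{DE}.

\begin{lemma}
\label{lem-weil}
For integers $m\ge1$ and $1\le L\le p$,
$$\sum_{z\in\F_p}\Bigl|\sum_{i\in[L]}\chi(z+i)\Bigr|^{2m}\le(2mL)^mp+2mL^{2m}\sqrt p.$$
\end{lemma}

\begin{proof}
Expand the power. At most $(2m-1)!!\,L^m\le(2mL)^m$ tuples $(i_1,\dots,i_{2m})$ split into equal pairs, and each contributes at most $p$. For every other tuple, $\prod_j(z+i_j)$ is not the square of a polynomial. Such a tuple contributes at most $2m\sqrt p$ by Weil's bound~\cite[Theorem 5.41]{LN}.
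\end{proof}

The second is the Szemer\'edi--Trotter theorem over prime fields, proved recently by Lewko~\cite{L} and independently by Miao and Xie~\cite{MX}.

\begin{theorem}[\cite{L}]
\label{thm-st}
The number of incidences between a set $P$ of points and a set $\mathcal L$ of lines in $\F_p^2$ is at most
$$3(|P||\mathcal L|)^{2/3}+|P|+|\mathcal L|+\frac{2|P||\mathcal L|}{p}.$$
\end{theorem}

We also use three standard facts about non-empty sets $A,B\subset\F_p$ (see~\cite{TV}).
\begin{itemize}
\item Cauchy--Davenport: $|jA|\ge\min\{p,\,j(|A|-1)+1\}$.
\item Pl\"unnecke--Ruzsa: if $|A+A|\le D|A|$, then $|iA-jA|\le D^{i+j}|A|$.
\item Ruzsa's covering lemma: $B\subset Y+A-A$ for some set $Y$ with $|Y|\le|A+B|/|A|$.
\end{itemize}

\section{The first main result}
\label{sect-main}
No conjecture is assumed in this section.

\begin{theorem}
\label{thm-main}
Let $0<\varepsilon\le1/4$, and let $X_1,\dots,X_k$ be independent sources of rate $1/4+\varepsilon$ on $\F_p$. Then
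$$|\E\chi(X_1+\dots+X_k)|\le C_\varepsilon\Biggl(\Bigl(\frac{\log^3p}{k}\Bigr)^{\varepsilon/24}+p^{-\varepsilon/20}\Biggr),$$
where $C_\varepsilon$ depends only on $\varepsilon$.
\end{theorem}

\begin{remark}
If the $X_i$ are uniform on intervals of length $p^\alpha$, then their sum lies in an interval of length $kp^\alpha$. So for $k=p^{o(1)}$, adding the sources need not raise the rate. The same example shows that the theorem at any rate below $1/4$ would improve the exponent in Burgess' bound $O(p^{1/4}\log p)$ for runs of consecutive quadratic residues~\cite{B63}.
\end{remark}

Together with (\ref{eq-error}), the theorem gives the following.

\begin{corollary}
Fix $0<\varepsilon\le1/4$ and $\gamma>0$. On independent sources of rate $1/4+\varepsilon$, the error of $\Ext_p^{(k)}$ is $n^{-\Omega(1)}$ if $k\ge n^{3+\gamma}$, and it is $2^{-\Omega(n)}$ if $k\ge p^\gamma$.
\end{corollary}

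\begin{remark}
We do not obtain a bounded number of sources, nor exponentially small error with $k=n^{O(1)}$. The Paley graph conjecture itself is not settled here.
\end{remark}

The proof has three further consequences. The first is for two sources, and it replaces the exponent $1/3$ of~\cite{SS,V} by $1/4$.

\begin{theorem}
\label{thm-doubling}
Fix $0<\varepsilon\le1/4$, and put $D=\exp\bigl(\sqrt{\log p}/(\log\log p)^3\bigr)$. Suppose that non-empty sets $A,B\subset\F_p$ satisfy
$$|A|\ge p^{1/4+\varepsilon},\qquad|A+A|\le D|A|,\qquad|A+B|\le D|B|.$$
Then $\sum_{a\in A,b\in B}\chi(a+b)=o(|A||B|)$ as $p\to\infty$, uniformly in $A$ and $B$.
\end{theorem}

The second concerns subset sums. The existence of non-residues and primitive roots among subset sums is known for smaller sets~\cite{AS,DES}; here we obtain equidistribution. For $A=[k]$, a random subset sum is concentrated on an interval of length about $k^{3/2}$, so the exponent $1/6$ again corresponds to that of Burgess.

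\begin{corollary}
\label{cor-subset}
For each $0<\varepsilon\le1/4$ there is $\beta>0$ such that every $A\subset\F_p$ with $|A|\ge p^{1/6+\varepsilon}$ satisfies
$$\sum_{I\subset A}\chi\Bigl(\sum_{a\in I}a\Bigr)=O_\varepsilon\bigl(2^{|A|}p^{-\beta}\bigr).$$
\end{corollary}

The third says that $\Phi_p$ is nearly isometric far beyond the square-root bottleneck on supports with additive structure, even of large rank.

\begin{corollary}
\label{cor-gap}
Let $0<\varepsilon\le1/4$ and $p\equiv1\pmod4$. Suppose that $v$ is supported on a progression
$$\{a_0+x_1g_1+\dots+x_rg_r: x_i\in[N_i]\}\subset\F_p,$$
where $N_1\cdots N_r\le p^{3/4-\varepsilon}$ and $r\le\varepsilon\log p/(8\log\log p)$. Then
$$\|\Phi_pv\|^2=\bigl(1+O_\varepsilon((\log p)^{-\varepsilon/12})\bigr)\|v\|^2.$$
\end{corollary}

\section{Proof of Theorem~\ref{thm-main}}
\label{sect-proof}
The proof has two parts. The first says that a sum of many sources has many almost periods. It uses the entropy increment argument from the theory of random walks~\cite{KV}.

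\begin{proposition}
\label{prop-entropy}
Let $X_1,\dots,X_k$ be independent sources with sum $S$, and put $\eta=3\sqrt{(\log p)/k}$. For at least $k/2$ indices $j$, there is a set $G_j$ such that
$$\Pr[X_j\in G_j]>\tfrac12\qquad\text{and}\qquad G_j-G_j\subset\Per_\eta(S).$$
In particular, if all the $X_j$ are $M$-sources, then $|\Per_\eta(S)|\ge M/2$.
\end{proposition}

The second part extends Burgess' theorem from intervals to every distribution with enough almost periods.

\begin{theorem}
\label{thm-periodic}
Let $0<\varepsilon\le1/4$ and $\eta>0$. If a source $X$ satisfies $|\Per_\eta(X)|\ge p^{1/4+\varepsilon}$, then
$$|\E\chi(X)|=O_\varepsilon\bigl((\eta\log p)^{\varepsilon/6}+p^{-\varepsilon/10}\bigr).$$
\end{theorem}

Since the implied constants may depend on $\varepsilon$, we assume throughout this section that $p$ is large in terms of $\varepsilon$.

\begin{proof}[Proof of Theorem~\ref{thm-main}]
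Let $S=X_1+\dots+X_k$ and $\eta=3\sqrt{(\log p)/k}$. Proposition~\ref{prop-entropy} gives $|\Per_\eta(S)|\ge p^{1/4+\varepsilon}/2\ge p^{1/4+\varepsilon/2}$. Apply Theorem~\ref{thm-periodic} with $\varepsilon/2$ in place of $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-entropy}]
Let $S_j=X_1+\dots+X_j$ and $S_0=0$. Write $H$ for Shannon entropy and ${\rm KL}$ for relative entropy, both with natural logarithms. By independence, the mutual information of $X_j$ and $S_j$ is
$$H(S_j)-H(S_{j-1})=\sum_x\Pr[X_j=x]\;{\rm KL}(S_{j-1}+x\,\|\,S_j),$$
where $x$ runs over the support of $X_j$. These $k$ numbers are non-negative, and their sum is $H(S)\le\log p$. Hence at least $k/2$ of them are at most $2(\log p)/k$.

For such an index $j$, let $G_j$ consist of those $x$ for which the relative entropy above is at most $4(\log p)/k$. Markov's inequality gives $\Pr[X_j\in G_j]>1/2$. Pinsker's inequality $d\le\sqrt{{\rm KL}/2}$ gives $d(S_{j-1}+x,S_j)\le\sqrt{2(\log p)/k}$ for $x\in G_j$. Thus for $x,x'\in G_j$,
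$$d(S_{j-1}+x,S_{j-1}+x')\le2\sqrt{2(\log p)/k}\le\eta.$$
So $x-x'\in\Per_\eta(S_{j-1})\subset\Per_\eta(S)$. Finally, $|G_j|\ge M/2$ if $X_j$ is an $M$-source.
\end{proof}

We turn to Theorem~\ref{thm-periodic}. Burgess' method needs to know that certain ratios are well spread. For intervals this is proved by lifting to the integers. For a general set of small doubling we use Theorem~\ref{thm-st}, following the idea of Elekes and Ruzsa~\cite{ER} over the reals.

\begin{lemma}
\label{lem-ratio}
Let $U,Z\subset\F_p$ with $U\ne\emptyset$, $|U+U|\le D|U|$ and $|Z|\le R$, where $R\ge1$. Let $x\in\F_p$. If $u$ and $t$ are independent and uniform on $U$, then
$$\Pr\Bigl[t=0\ \text{ or }\ \frac{x+u}{t}\in Z\Bigr]\le227D^2\Bigl(\frac{\sqrt R}{|U|}+\frac Rp\Bigr).$$
\end{lemma}

\begin{proof}
Put $N=|U|$. We may assume that $\sqrt R\le N$. Let $P=(U+U)\times(U+U)$, so that $|P|\le D^2N^2$. For $z\in Z$, let $\ell_z$ be the line $\{(t,u):u=zt-x\}$, and put $r(z)=|\ell_z\cap(U\times U)|\le N$. The number of pairs to be counted is at most $N+\sum_{z\in Z}r(z)$.

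Let $Z_j=\{z\in Z:r(z)\ge j\}$, and suppose that $j\ge4+8|P|/p$. Let $\mathcal L$ be the set of all lines $\ell_z+w$ with $z\in Z_j$ and $w\in U\times U$, and let $I$ be the number of incidences between $P$ and $\mathcal L$. Each line of $\mathcal L$ contains at least $j$ points of $P$, so $|\mathcal L|\le I/j$. Theorem~\ref{thm-st} now gives
$$I\le3\Bigl(\frac{|P|I}{j}\Bigr)^{2/3}+|P|+\frac I4.$$
Hence $I\le4|P|$ or $I\le216|P|^2/j^2$.

On the other hand, for each $z\in Z_j$ fix a point $w_z\in\ell_z\cap(U\times U)$. Each of the $N^2$ points of $w_z+(U\times U)$ belongs to $P$ and lies on a line of $\mathcal L$ with slope $z$. Thus $I\ge|Z_j|N^2$, and we obtain
$$|Z_j|\le\frac{216D^4N^2}{j^2}+4D^2.$$
Take $J=\lceil4+8D^2N^2/p+D^2N/\sqrt R\rceil$. Using $|Z_j|\le R$ for $j\le J$, we find
\begin{align*}
\sum_{z\in Z}r(z)=\sum_{j=1}^N|Z_j|&\le JR+\frac{216D^4N^2}{J}+4D^2N\\
&\le5R+\frac{8D^2N^2R}{p}+217D^2N\sqrt R+4D^2N.
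\end{align*}
Both $R$ and $N$ are at most $N\sqrt R$. Adding $N$ and dividing by $N^2$ proves the lemma.
\end{proof}

The next lemma is the Burgess step. A moment of order up to $\log p$ allows the length $L$ to be as small as a constant multiple of $\log p$. This is what keeps the number of sources polynomial in $n$.

\begin{lemma}
\label{lem-burgess}
Let $0<\varepsilon\le1/4$, and let $p$ be large in terms of $\varepsilon$. Let $p^{-\varepsilon/10}\le\rho\le1/2$ and $L=\lceil\rho^{-5/\varepsilon}\log p\rceil$. Suppose that $|U|\ge p^{1/4+\varepsilon}$ and $|U+U|\le p^{\varepsilon/4}|U|$. Then for every $x\in\F_p$,
$$\bigl|\E_{u,t\in U}\,\E_{i\in[L]}\,\chi(x+u+it)\bigr|\le2\rho.$$
\end{lemma}

\begin{proof}
Note that $L\le\lceil\sqrt p\log p\rceil\le p$. Put
$$Z=\bigl\{z\in\F_p:|\E_{i\in[L]}\chi(z+i)|>\rho\bigr\},\qquad m=\Bigl\lfloor\frac{\varepsilon\log p}{4\log(1/\rho)}\Bigr\rfloor.$$
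The number inside the floor is at least $5/2$, so $m$ is at least half of it. Therefore
$$2m\le\log p,\qquad\rho^{-2m}\le p^{\varepsilon/2},\qquad\rho^{4m/\varepsilon}\le p^{-1/2}.$$
Moreover $2m/(\rho^2L)\le\rho^{5/\varepsilon-2}\le\rho^{4/\varepsilon}$. By Lemma~\ref{lem-weil},
$$|Z|\le p\Bigl(\frac{2m}{\rho^2L}\Bigr)^m+2m\rho^{-2m}\sqrt p\le2p^{1/2+\varepsilon/2}\log p.$$

If $t\ne0$ and $z=(x+u)/t\notin Z$, then the average over $i$ equals $\chi(t)\E_{i\in[L]}\chi(z+i)$, which has modulus at most $\rho$. By Lemma~\ref{lem-ratio}, the proportion of the remaining pairs $(u,t)$ is at most
$$227\bigl(p^{-\varepsilon/4}\sqrt{2\log p}+2p^{\varepsilon-1/2}\log p\bigr)\le p^{-\varepsilon/10}\le\rho.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-periodic}]
Put $\rho=\max\{(\eta\log p)^{\varepsilon/6},p^{-\varepsilon/10}\}$. We may assume that $\rho\le1/2$. Let $L$ be as in Lemma~\ref{lem-burgess}.

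Define $T_0=\Per_\eta(X)$ and $T_{j+1}=T_j+T_j$. There is $j\le3/\varepsilon$ with $|T_{j+1}|\le p^{\varepsilon/4}|T_j|$, since otherwise $T_{\lfloor3/\varepsilon\rfloor+1}$ would have more than $p$ elements. The set $U=T_j$ satisfies the hypotheses of Lemma~\ref{lem-burgess}.

By (\ref{eq-per}), each $u+it$ with $u,t\in U$ and $i\in[L]$ is a $2^{3/\varepsilon}(L+1)\eta$-almost period of $X$. We average over these shifts and apply Lemma~\ref{lem-burgess} to each value of $X$. This gives
$$|\E\chi(X)|\le2\rho+2^{1+3/\varepsilon}(L+1)\eta=2\rho+O_\varepsilon\bigl(\rho^{-5/\varepsilon}\eta\log p\bigr).$$
Since $\eta\log p\le\rho^{6/\varepsilon}$, the right-hand side is $O_\varepsilon(\rho)$.
\end{proof}

It remains to prove the three further statements of Section~\ref{sect-main}.

\begin{proof}[Proof of Corollary~\ref{cor-subset}]
Let $A=\{a_1,\dots,a_k\}$, let the $X_j$ be independent and uniform on $\{0,a_j\}$, and let $S$ be their sum. Each set $G_j$ of Proposition~\ref{prop-entropy} has probability greater than $1/2$, so it contains both $0$ and $a_j$. Thus $|\Per_\eta(S)|\ge k/2$ for $\eta=3\sqrt{(\log p)/k}$.

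Let $h=\lceil\sqrt k\,p^{-\varepsilon/2}\rceil$. By (\ref{eq-per}) and the Cauchy--Davenport theorem,
$$|\Per_{h\eta}(S)|\ge\min\{p,\,h(k/2-1)\}\ge p^{1/4+\varepsilon/2}.$$
Since $h\eta\le6p^{-\varepsilon/2}\sqrt{\log p}$, Theorem~\ref{thm-periodic} gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-gap}]
Let $\|v\|=1$, define $f$ by (\ref{eq-fourier}), and let $X$ have the distribution $|f|^2$. Put $W=\lceil\log^3p\rceil$, so that $W^r\le p^{\varepsilon/2}$.

Divide $(\mathbb R/\mathbb Z)^r$ into boxes with side lengths $1/(WN_i)$. Some box contains the point $(tg_i/p)_{i\le r}$ for at least $p/\prod_i(WN_i)\ge p^{1/4+\varepsilon/2}$ values of $t$. Taking differences, we obtain as many $t$ for which every $tg_i/p$ is within $1/(WN_i)$ of an integer.

For such $t$, we have $|\psi(at)-\psi(a_0t)|\le2\pi r/W$ whenever $v_a\ne0$. Hence $\|f(\cdot+t)-\psi(a_0t)f\|\le2\pi r/W$. By (\ref{eq-squares}), $t\in\Per_\eta(X)$ with $\eta=2\pi/\log^2p$. Now apply Theorem~\ref{thm-periodic} with $\varepsilon/2$, and then Lemma~\ref{lem-identity}.
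\end{proof}

For Theorem~\ref{thm-doubling}, we replace entropy by the sampling argument of Croot and Sisask~\cite{CS}. The plan of combining that argument with Burgess' method is taken from~\cite{SS,SV}. The improvement comes from Lemma~\ref{lem-burgess}.

\begin{proof}[Proof of Theorem~\ref{thm-doubling}]
Fix $0<\rho\le1/2$; implied constants may depend on $\varepsilon$ and $\rho$. Put $\Psi(x)=\E_{a\in A,b\in B}\chi(x+a+b)$. We show that $|\Psi(0)|\le3\rho$ for large $p$. Set
$$L=\lceil\rho^{-10/\varepsilon}\log p\rceil,\quad h=\lceil\log_2(L+1)\rceil,\quad\eta=\frac{\rho}{4(h+1)},\quad m=\Bigl\lceil\frac2{\eta^2}\log\frac{8D^{2h+5}}{\eta}\Bigr\rceil.$$
Then $h=O(\log\log p)$ and $m=O(h^3\log D)$, so
\begin{equation}
\label{eq-small}
hm\log D=O\bigl(\log p/(\log\log p)^2\bigr).
\end{equation}

{\it Step 1: shifts that nearly preserve $\Psi(0)$.}
Let $\Omega=B+(h+1)(A-A)$. The covering lemma and the Pl\"unnecke--Ruzsa inequality give
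$$|\Omega|\le\frac{|A+B|}{|A|}\,|(h+2)(A-A)|\le D^{2h+5}|B|.$$
Call $(a_1,\dots,a_m)\in A^m$ {\it good} if
$$\bigl|\E_{a\in A}\chi(y+a)-\E_{i\in[m]}\chi(y+a_i)\bigr|>\eta$$
for at most $\eta|B|/2$ elements $y\in\Omega$. For a random tuple, Hoeffding's inequality bounds the expected number of such $y$ by $2|\Omega|e^{-m\eta^2/2}\le\eta|B|/4$. So at least half of all tuples are good.

Map each pair consisting of a good tuple and an element $s\in A$ to $(a_1+s,\dots,a_m+s)\in(A+A)^m$. A largest fibre gives a tuple $(c_1,\dots,c_m)$ and a set $T\subset A$ with $|T|\ge|A|/(2D^m)$ such that $(c_1-s,\dots,c_m-s)$ is good for every $s\in T$.

Put $\widetilde\Psi(x)=\E_{b\in B}\E_{i\in[m]}\chi(x+b+c_i)$. If $x\in(h+1)(A-A)$, then $x+B\subset\Omega$, so
$$|\Psi(x)-\widetilde\Psi(x-s)|\le2\eta\qquad\text{for every }s\in T.$$
Applying this to $(x,s)$ and to $(x+s'-s,s')$ gives $|\Psi(x+s'-s)-\Psi(x)|\le4\eta$ for all $x\in h(T-T)$ and $s,s'\in T$. Therefore
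\begin{equation}
\label{eq-psi}
|\Psi(x)-\Psi(0)|\le\rho\qquad\text{for all }x\in(h+1)(T-T).
\end{equation}

{\it Step 2: small multiples.}
Let $U=\{t\in\F_p:2^jt\in T-T\text{ for }0\le j<h\}$. Consider the map
$$(s_0,\dots,s_{h-1})\longmapsto(s_1-2s_0,\ \dots,\ s_{h-1}-2s_{h-2})$$
from $T^h$ to $(A-A-A)^{h-1}$. Two tuples in one fibre differ by $(t,2t,\dots,2^{h-1}t)$ with $t\in U$. By (\ref{eq-small}),
$$|U|\ge\frac{|T|^h}{(D^3|A|)^{h-1}}\ge\frac{|A|}{(2D^{m+3})^h}=p^{-o(1)}|A|.$$
Since $U\subset A-A$, we also have $|U+U|\le D^4|A|\le p^{o(1)}|U|$. So Lemma~\ref{lem-burgess} applies with $\varepsilon/2$, and it gives
$$\bigl|\E_{u,t\in U}\E_{i\in[L]}\Psi(u+it)\bigr|\le2\rho.$$
Writing $i<2^h$ in binary shows that $u+it\in(h+1)(T-T)$. Now (\ref{eq-psi}) yields $|\Psi(0)|\le3\rho$.
\end{proof}

\section{The RIP with constant distortion and the second main result}
\label{sect-rip}
Let $p\equiv1\pmod4$. By Lemma~\ref{lem-identity}, the RIP bounds the bias of $\chi$ under every distribution $|f|^2$ for which $f$ has a sparse coefficient vector. In~\cite{S}, the indicator of a source is used as the sparse vector. Here we place the sources on the other side of the Fourier transform. The min-entropy threshold then depends on $K$ alone, and $\delta$ appears only in the bias.

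\begin{theorem}
\label{thm-rip}
Suppose that $\Phi_p$ has the $(K,\delta)$-RIP. Let $X_1,\dots,X_k$ be independent $M$-sources with sum $S$.
\begin{enumerate}
\item[{\rm(i)}] If $M\ge8p/K$, then
$$|\E\chi(S)|\le\delta+5\Bigl(\frac{\log p}{k}\Bigr)^{1/4}.$$
\item[{\rm(ii)}] For every integer $1\le j\le k$,
$$|\E\chi(S)|\le\delta+2\sqrt{\frac pK}\Bigl(\frac{23}{24}\Bigr)^j+\frac{5^j}{M}.$$
\item[{\rm(iii)}] If $M\ge\frac{kp}{K}\bigl(\frac{16p}{(1-\delta)^2}\bigr)^{1/k}$, then $|\E\chi(S)|<1$.
\end{enumerate}
\end{theorem}

All three parts use the following lemma.

\begin{lemma}
\label{lem-approx}
Suppose that $\Phi_p$ has the $(K,\delta)$-RIP. Let $\|f\|=1$, and let $v$ be the coefficient vector of $f$. If $\sum_{a\notin\Lambda}|v_a|^2\le\theta^2$ for some $\theta\ge0$ and some set $\Lambda$ with $|\Lambda|\le K$, then
$$\Bigl|\sum_x\chi(x)|f(x)|^2\Bigr|\le\delta+2\theta.$$
\end{lemma}

\begin{proof}
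Let $g$ be obtained from $f$ by deleting the coefficients outside $\Lambda$. Then $\|g\|\le1$ and $\|f-g\|\le\theta$. Apply Lemma~\ref{lem-identity} and the RIP to $g$, and use (\ref{eq-squares}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-rip}]
Let $\nu$ be the distribution of $S$.

(i) Put $\eta=3\sqrt{(\log p)/k}$ and $T=\Per_\eta(S)$. Proposition~\ref{prop-entropy} gives $|T|\ge4p/K$. Let $f=\sqrt\nu$, with coefficient vector $v$. Since $(\sqrt y-\sqrt z)^2\le|y-z|$ for $y,z\ge0$, every $t\in T$ satisfies
$$\sum_a|v_a|^2|1-\psi(at)|^2=\|f-f(\cdot+t)\|^2\le2\eta.$$
The function $\lambda(a)=\E_{t\in T}\psi(at)$ is real because $T$ is symmetric. Averaging over $t$ gives $\sum_a|v_a|^2(1-\lambda(a))\le\eta$.

Let $\Lambda=\{a:\lambda(a)\ge1/2\}$. Then $\sum_{a\notin\Lambda}|v_a|^2\le2\eta$. By Parseval's identity, $\sum_a\lambda(a)^2=p/|T|$, so $|\Lambda|\le K$. Lemma~\ref{lem-approx} gives $|\E\chi(S)|\le\delta+2\sqrt{2\eta}$, which proves (i).

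(ii) For $i\le j$, we may sample $X_i$ by drawing two independent copies $y_i,y_i'$ and choosing one of them with a fair coin. Put $t_i=y_i'-y_i$. Condition on all these copies and on $X_{j+1},\dots,X_k$. Then $S=y+\sum_{i\le j}\omega_it_i$, where $y$ is fixed and $\omega$ is uniform on $\{0,1\}^j$.

Each non-trivial relation $\sum_ie_it_i=0$ with $e_i\in\{0,\pm1,\pm2\}$ has probability at most $1/M$. So, outside an event of probability at most $5^j/M$, no such relation holds. Assume this is the case.

The $2^j$ values of $S$ are then distinct. Let $f$ be the square root of the conditional distribution of $S$. Its coefficients satisfy
$$|v_a|=\frac1{\sqrt p}\prod_{i\le j}\sqrt{1+\cos(2\pi at_i/p)}.$$
For $|u|\le1$ we have $1+\frac u2-\sqrt{1+u}=\frac{u^2}{2(1+\sqrt{1+u})^2}\ge\frac{u^2}{12}$. Thus
$$\sqrt{1+\cos\phi}\le\frac{23}{24}+\frac{\cos\phi}{2}-\frac{\cos2\phi}{24}.$$
Multiply these bounds and sum over $a$. Since there are no relations, only the constant term survives, and $\|v\|_1\le\sqrt p\,(23/24)^j$.

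Let $\Lambda$ index the $K$ entries of $v$ of largest modulus. Every other entry has modulus at most $\|v\|_1/K$, so $\sum_{a\notin\Lambda}|v_a|^2\le\|v\|_1^2/K$. Lemma~\ref{lem-approx} bounds the conditional bias by $\delta+2\sqrt{p/K}\,(23/24)^j$. This proves (ii).

(iii) Put $\theta=(1-\delta)/4$ and $\sigma=(\theta^2/p)^{1/(2k)}$. Let $\Lambda$ be the set of $a$ such that $|\E\psi(aX_i)|\ge\sigma$ for some $i$. Parseval's identity gives $\sum_a|\E\psi(aX_i)|^2\le p/M$, so $|\Lambda|\le kp/(M\sigma^2)\le K$.

Let $f=\nu/\|\nu\|$. Its coefficients satisfy $|v_a|=|v_0|\prod_i|\E\psi(aX_i)|$ with $|v_0|\le1$. Hence $\sum_{a\notin\Lambda}|v_a|^2\le p\sigma^{2k}=\theta^2$. By Lemma~\ref{lem-approx}, $|\sum_x\chi(x)f(x)^2|\le\delta+2\theta<1$. So $\chi$ is neither identically $1$ nor identically $-1$ on the support of $S$.
\end{proof}

Part (i) and (\ref{eq-error}) show that breaking the square-root bottleneck with any constant distortion breaks the half barrier by the same exponent, with $O(n)$ sources.

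\begin{corollary}
Fix $0<\varepsilon<1/2$ and $\gamma>0$. Suppose that $p$ is large and that $\Phi_p$ has the $(\lceil p^{1/2+\varepsilon}\rceil,\delta)$-RIP. Then for $k\ge(5/\gamma)^4\log p$, the error of $\Ext_p^{(k)}$ on independent $8p^{1/2-\varepsilon}$-sources is at most $\delta/2+\gamma$.
\end{corollary}

Finally, we obtain a consequence of the Paley RIP conjecture in its original form.

\begin{corollary}
\label{cor-conj}
Suppose that Conjecture~\ref{conj-rip} holds.
\begin{enumerate}
\item[{\rm(a)}] There is a constant $C$ such that, for all large $p\equiv1\pmod4$ and all $k\ge C\log n$, the error of $\Ext_p^{(k)}$ on independent sources of min-entropy at least $C\log n$ is less than $0.21$.
\item[{\rm(b)}] For fixed $k$, if $p\equiv1\pmod4$ and $A_1+\dots+A_k\subset Q_p$, then $\min_i|A_i|=O_k(p^{1/k}\log^{c_2}p)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Under the conjecture, $p/K=O(n^{c_2})$.

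For (a), choose $j=O(\log n)$ with $2\sqrt{p/K}\,(23/24)^j\le1/n$. Then choose $C$ so large that $k\ge j$ and $M=2^{C\log n}\ge5^jn$. By Theorem~\ref{thm-rip}(ii) and (\ref{eq-error}), the error is at most $\delta/2+O(1/n)$. This is less than $0.21$ for large $p$, since $\delta<\sqrt2-1$.

For (b), apply Theorem~\ref{thm-rip}(iii) to the uniform distributions on the sets $A_i$.
\end{proof}

\end{document}
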